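# Adding Words Does Not Always Give Finite Kernels: A Lower Bound for Non-Deleting IO Context-Free Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extension of a tree language adds only trees that contain new symbols. Every linear non-deleting context-free tree grammar can be extended so that a single constituent characterizes each nonterminal. We give a grammar of rank one, with one copying rule, such that no extension of its language has a non-deleting IO context-free tree grammar with the finite kernel property, whatever the kernel size, rank and degree of copying. The same language has an extension that Yoshinaka's dual learner identifies. Moreover, every non-deleting IO grammar can be extended so that two environments characterize each nonterminal, and two is optimal.

## 1 Introduction

A distributional learner describes a nonterminal either by finitely many constituents (a *kernel*; the *primal* approach) or by finitely many environments (the *dual* approach). For context-free grammars the two approaches mirror each other (Yoshinaka, 2011). With meaning representations in mind, Yoshinaka (2012) carried both over to non-deleting IO context-free tree grammars (IO-CFTGs), whose rules may copy subtrees. His primal class $\mathbb P(p,q,r,k)$ and dual class $\mathbb D(p,q,r,k)$ involve extra fiduciality conditions that keep the learners polynomial, and he left open how restrictive his assumptions are.

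Copying has mostly been treated as a computational obstacle, since one tree may have exponentially many decompositions (Clark and Yoshinaka, 2012). Clark et al. (2016) and Kanazawa and Yoshinaka (2015) found classes of nonlinear grammars where this obstacle can be avoided. We show that the primal approach meets a second obstacle, which does not depend on running time or fiduciality.

Limits of distributional properties are already known for context-free grammars (see Kanazawa and Yoshinaka, 2017; 2023). However, those limits depend on the vocabulary. Call a language $M$ over $\Gamma\supseteq\Sigma$ an *extension* of a language $L$ over $\Sigma$ if $L$ is the set of members of $M$ over $\Sigma$. Giving each nonterminal a new word of its own, like the anchors of Clark and Fijalkow (2020), extends any context-free grammar or linear CFTG to one with kernels of size one. So without copying, the primal approach can handle any construction that the formalism expresses, provided that the lexicon is rich enough.

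$$
\begin{array}{lll}
I\to c(I,I) & I\to c(I,V) & I\to P(T)\\
P(x_1)\to c(T,P(x_1))\quad & P(x_1)\to c(x_1,Q(x_1))\quad & Q(x_1)\to c(T,Q(x_1))\\
Q(x_1)\to c(x_1,T) & T\to c(T,T) & T\to V\\
V\to D(o) & D(x_1)\to a(D(b(x_1))) & D(x_1)\to x_1
\end{array}
$$

Figure 1: A grammar for $L_*$, with initial symbol $I$. Only the second rule for $P$ copies.

Our main result (Theorem 9) is that no lexicon is rich enough for the language $L_*$ of Figure 1. The extension may be arbitrary, and the grammar may be redesigned as any non-deleting IO-CFTG. To our knowledge, this is the first obstruction to finite kernels that survives extension. In contrast, $L_*$ has an extension in $\mathbb D(2,2,1,1)$ (Theorem 14).

The table gives the least $k\ge1$ such that every language of a class has an extension whose grammar describes each nonterminal by at most $k$ objects. It concerns the kernel and environment properties alone, without fiduciality.

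| Non-deleting grammars | Primal | Dual |
|---|---|---|
| linear CFTGs | 1 | 1 |
| unambiguous IO-CFTGs | 2 | 2 |
| all IO-CFTGs, or just those of rank at most 1 | no finite $k$ | 2 |

## 2 Preliminaries

We follow the notation of Yoshinaka (2012). Alphabets are finite and ranked, $\mathbb T_\Sigma$ is the set of trees over $\Sigma$, and $[N]=\{1,\dots,N\}$.

An *$m$-stub* is a tree with variable leaves $x_1,\dots,x_m$, each occurring at least once. An *$m$-environment* is a tree that contains a special symbol $y$ of rank $m$ and in which all subtrees rooted by $y$ are identical. The children of $y$ are its *arguments*. A stub or environment is *$p$-copying* if each $x_i$, respectively $y$, occurs at most $p$ times. We write $e\odot s$ for the result of substituting the stub $s$ for $y$ in $e$. Substitution for several variables or placeholders is written $s[s_1,\dots,s_n]$. When sets are substituted, one element is chosen for each variable or placeholder.

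A rule of an *IO-CFTG* $G$ has the form $A_0\to s[A_1,\dots,A_n]$, where $s$ is a stub with placeholders $y_1,\dots,y_n$, each occurring once. In particular, **all grammars in this paper are non-deleting**. An $A_0$-derivation tree with this rule at the root has $A_i$-derivation trees $\tau_i$ as children, and its yield is $s[\phi(\tau_1),\dots,\phi(\tau_n)]$, where $\phi$ denotes the yield. The yields of $A$-derivation trees form $\mathcal L(G,A)$, and $\mathcal L(G)$ is the union of these sets over the initial symbols, which have rank 0. The *origin* of a terminal node of a yield is the derivation node whose rule introduced it.

The class $\mathbb G(p,q,r)$ consists of the grammars whose right-hand sides are $p$-copying and have at most $q$ nonterminal occurrences, and whose nonterminals have rank at most $r$. A grammar is *linear* if $p=1$. It is *reduced* if every nonterminal is used in deriving some tree of $\mathcal L(G)$.

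We often *cut* a derivation tree at pairwise incomparable nodes $\nu_1,\dots,\nu_n$. This means computing its yield with $y_i(x_1,\dots,x_{m_i})$ in place of the yield of $\nu_i$. By induction on the derivation, each $y_i$ occurs in the result, and all subtrees rooted by $y_i$ are identical. Cutting at one node thus gives an environment.

Fix a tree language $M$. We say that $e$ *accepts* $s$ if $e\odot s\in M$. Let $S^\rhd$ be the set of environments that accept all of $S$, and $E^\lhd$ the set of stubs accepted by all of $E$. Put $\overline S=S^{\rhd\lhd}$. Since $M=\{y\}^\lhd$, we have $\overline M=M$.

A grammar $G$ for $M$ has the *$(k,p)$-kernel property* (KP) if each nonterminal $A$ has a set $S_A$ of at most $k$ $p$-copying stubs with $\overline{S_A}=\overline{\mathcal L(G,A)}$. It has the *$(k,p)$-environment property* (EP) if each $A$ has a set $E_A$ of at most $k$ $p$-copying environments with $E_A^{\lhd\rhd}=\mathcal L(G,A)^\rhd$.

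The class $\mathbb D(p,q,r,k)$ consists of the grammars in $\mathbb G(p,q,r)$ with the $(k,p)$-EP whose language has the following *fiducial stub property*. For every set $E$ of at most $k$ $p$-copying $m$-environments with $m\le r$, an environment that accepts all $p$-copying stubs of $E^\lhd$ accepts all of $E^\lhd$. The class $\mathbb P(p,q,r,k)$ is defined by exchanging stubs and environments. Yoshinaka (2012, Propositions 17 and 26) shows that his learners identify these classes in the limit from positive data and membership queries.

The next lemma isolates an argument from his Lemma 12.

**Lemma 1.** *Let $s$ be a stub containing placeholders $y_1,\dots,y_n$ such that, for each $i$, all subtrees rooted by $y_i$ are identical. Then $s[\overline{S_1},\dots,\overline{S_n}]\subseteq\overline{s[S_1,\dots,S_n]}$.*

*Proof.* Let $e$ accept $s[S_1,\dots,S_n]$. Filling all placeholders of $e\odot s$ except $y_i$ leaves an environment, which accepts $\overline{S_i}$ if it accepts $S_i$. So the sets can be replaced by their closures one at a time. □

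In particular, for a stub $f$ and sets of trees $K_i$,

$$f[K_1,\dots,K_n]\subseteq M\quad\Longrightarrow\quad f[\overline{K_1},\dots,\overline{K_n}]\subseteq M.\tag{1}$$

Our lower bounds hold under weaker conditions than the KP and EP, adapted from the sound pre-fixed points of Kanazawa and Yoshinaka (2017).

**Definition 2.** A *model of $G$ in $M$* assigns a set $X_A$ of stubs to each nonterminal, so that $s[X_{A_1},\dots,X_{A_n}]\subseteq X_{A_0}$ for every rule and $X_A\subseteq M$ for every initial $A$. It is *$k$-primal* if every $X_A$ has the form $\overline{S_A}$ with $|S_A|\le k$. It is *$k$-dual* if every $X_A$ has the form $E_A^\lhd$ with $|E_A|\le k$. No bound on copying is imposed.

By induction, $\mathcal L(G,A)\subseteq X_A$. Likewise, we may cut a derivation tree and fill each placeholder from the set of its nonterminal. The recomputed yield at each ancestor then lies in that ancestor's set, and the final tree lies in $M$.

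**Lemma 3.** *A grammar for $M$ with the $(k,p)$-KP has a $k$-primal model in $M$. One with the $(k,p)$-EP has a $k$-dual model in $M$.*

*Proof.* The sets $X_A=\overline{\mathcal L(G,A)}$ form a model by Lemma 1. They equal $\overline{S_A}$ in the first case and $E_A^{\lhd\rhd\lhd}=E_A^\lhd$ in the second. □

**Lemma 4.** *Let $L=M\cap R$ with $R$ regular. If a grammar $H$ with $L\subseteq\mathcal L(H)$ has a $k$-primal ($k$-dual) model in $M$, then so does some reduced grammar that generates exactly $L$.*

*Proof.* We have $\mathcal L(H)\subseteq M$, so $\mathcal L(H)\cap R=L$. Apply the usual product construction (cf. Fischer, 1968) with a deterministic bottom-up automaton for $R$. It annotates each nonterminal $A$ with the states of its arguments and of its result, and keeps the consistently annotated rules. Assign $X_A$ to every annotated version of $A$, and remove the useless nonterminals. □

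## 3 Extending IO-CFTGs

### 3.1 Primal property

We first record two cases in which new words do give finite kernels.

**Proposition 5.** *Let $G\in\mathbb G(p,q,r)$.*

1. *If $p=1$, $q\le1$ or $r=0$, then some extension of $\mathcal L(G)$ has a grammar in $\mathbb G(p,q,r)$ with the $(1,1)$-KP.*
2. *If every tree has at most $d$ derivation trees in $G$, then some extension has a grammar in $\mathbb G(p,q,r)$ with the $(d+1,1)$-KP.*

*Proof.* (1) For each $A$, add a new terminal $\flat_A$ and the rule $A\to\flat_A(x_1,\dots,x_m)$. We also write $\flat_A$ for this stub. Suppose that $e$ accepts $\flat_A$, and take a derivation tree of $e\odot\flat_A$. Under each of the three assumptions, the yield of a derivation node is used exactly once in the yield of its parent. So each node labeled $y$ in $e$ originates at a derivation leaf that is the origin of no other node. Replacing these leaves by any $A$-derivation tree $\tau$ gives a derivation of $e\odot\phi(\tau)$. Thus we may take $S_A=\{\flat_A\}$.

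(2) Assume that $G$ is reduced. A nonterminal that generates only $x_1$ calls only nonterminals of the same kind. We leave these unchanged, with kernel $\{x_1\}$. For every other $B$, add $d+1$ new terminals $\flat_B^0,\dots,\flat_B^d$ with rules as above. Also fix a $B$-derivation tree $\tau_B$ of $G$ whose yield contains a terminal.

Suppose that $e$ accepts every $\flat_A^j$, and let $\tau_j$ derive $e\odot\flat_A^j$. In each $\tau_j$, replace every new leaf for a nonterminal $B$ by $\tau_B$. This gives $d+1$ derivation trees of $G$ with a common yield $t$. Two of them, say those from $\tau_0$ and $\tau_1$, are the same tree $\tau$.

Consider a node of $e$ labeled $y$ or a new terminal, with origins $\nu_0$ in $\tau_0$ and $\nu_1$ in $\tau_1$. It expands to at least one node of $t$, whose origin in $\tau$ is at or below both $\nu_0$ and $\nu_1$. These two nodes are therefore comparable. They root the same tree $\tau_B$ in $\tau$, so $\nu_0=\nu_1$.

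Hence a node that shares its origin in $\tau_0$ with a $y$-node is labeled $\flat_A^0$ in $e\odot\flat_A^0$ and $\flat_A^1$ in $e\odot\flat_A^1$. It must itself be a $y$-node. We can now replace the origins of the $y$-nodes as in (1), so $S_A=\{\flat_A^0,\dots,\flat_A^d\}$ is a kernel. □

Primal fiduciality is automatic for $k=1$ (Yoshinaka, 2012, Section 3.1), so the grammar in (1) belongs to $\mathbb P(p,q,r,1)$. The grammar of Figure 1 is in $\mathbb G(2,2,1)$. By (1), no counterexample can have a smaller value of any of the three parameters.

### 3.2 Primal lower bound

Let $\Sigma$ consist of $c$ of rank 2, $a$ and $b$ of rank 1, and $o$ of rank 0. A *value* is a tree $v_\ell=a^\ell(b^\ell(o))$ with $\ell\ge0$. A *list* is a tree built from values by $c$. Every list can be written uniquely as $c(t_1,c(t_2,\dots c(t_N,v)\dots))$ with $N\ge0$ and $v$ a value. We call $t_1,\dots,t_N$ its *members*.

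In Figure 1, $V$ generates the values, $T$ the lists, and $P(T)$ the lists with two equal members. So $L_*$ is the least set that contains

- every list with two equal members, and
- every list that has at least one member and whose members are all in $L_*$.

Consequently, a list is outside $L_*$ if we can descend from it through members to a value without meeting a list with two equal members.

For a map $u$ from $[N]^n$ to trees, define $\langle u\rangle$ recursively. If $n=0$, it is the single tree given by $u$. Otherwise it is $c(t_1,\dots c(t_N,o)\dots)$ with $t_i=\langle u(i,\cdot)\rangle$. We call $u$ a *filling*.

The first task is to control how an arbitrary grammar, of any rank, generates the values in $\langle u\rangle$. The *level* of a node is the number of its proper ancestors labeled $a$ minus the number labeled $b$. A tree is *balanced* if all its leaves have level 0. Lists are balanced.

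**Lemma 6.** *Let $G$ be reduced and generate only balanced trees. There is $\delta\ge1$ such that every leaf of every stub in any $\mathcal L(G,A)$ has level between $-\delta$ and $\delta$.*

*Proof.* Cutting a derivation at an $A$-node gives an environment $e_A$ with $e_A\odot\mathcal L(G,A)\subseteq\mathcal L(G)$. A root-to-leaf path of $s\in\mathcal L(G,A)$ extends to a root-to-leaf path of $e_A\odot s$ by at most $|e_A|$ nodes. Take $\delta=\max_A|e_A|$. □

Let $\beta$ be $\delta$ times the largest size of a right-hand side of $G$. Following a path of a right-hand side, with its nonterminals replaced by their yields, changes the level by at most $\beta$. Call $v_\ell$ *large* if $\ell>\beta$.

**Lemma 7.** *Let $G$ be reduced, generate only lists, and have a $k$-primal model in $M$. There is a finite family $\mathcal K$ of sets of at most $k$ trees with the following property. Whenever $n\ge1$, the filling $u$ consists of large values and $\langle u\rangle\in\mathcal L(G)$, there are a partition of $[N]^n$ and a set $K_C\in\mathcal K$ for each block $C$ such that*

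1. *$u$ is constant on each block $C$, with value in $\overline{K_C}$;*
2. *$\langle u'\rangle\in M$ for every filling $u'$ that is constant on each block $C$, with value in $\overline{K_C}$.*

*Proof.* Fix a derivation tree of $t=\langle u\rangle$. Call one of its nodes *heavy* if its yield contains $c$, and *light* otherwise. The root is heavy, and so is every ancestor of a heavy node. Let $\nu_1,\nu_2,\dots$ be the topmost light nodes, with nonterminals $B_i$ and yields $s_i$. Each $s_i$ is a chain ending in $o$ or $x_1$, so $B_i$ has rank at most 1.

Cut the derivation at these nodes to obtain $t^\circ$. When computing levels, let an ancestor $y_i$ contribute the level of $x_1$ in $s_i$. Then levels in $t^\circ$ agree with levels in $t$.

We claim that in the cut yield of any heavy node, every non-variable node $w$ lies in a subtree that contains $c$ and whose root has level within $\beta$ of that of $w$. If $w$ comes from the cut yield of a heavy child, this follows by induction. Otherwise $w$ comes from a terminal of the rule or from a light child, and the whole yield is such a subtree.

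In a list, no $a$ or $b$ lies above a $c$. So every subtree of $t^\circ$ that contains $c$ has its root at level 0. By the claim, all levels in $t^\circ$ are at most $\beta$.

The topmost $b$ of a large value has level above $\beta$. It must therefore lie in a copy of some $s_i$, strictly below the root of that copy. Call $s_i$ *central* if it contains an $a$ immediately above a $b$. That configuration occurs once in each $u(z)$ and nowhere else in $t$. Hence each $u(z)$ contains exactly one copy of a central stub, and every such copy lies in some $u(z)$.

Substitute the non-central stubs back into $t^\circ$. Each position $z\in[N]^n$ now carries a tree
$$a^h(y_i)\quad\text{or}\quad a^h(y_i(b^j(o))),\qquad h,j\le\beta .$$
Let $C_i$ be the set of positions that carry $y_i$. All subtrees rooted by $y_i$ are identical, and balance then determines $h$. So all positions of $C_i$ carry the same environment $w_i$. Put $K_{C_i}=w_i\odot S_{B_i}$. Since $h,j\le\beta$, all such sets belong to one finite family $\mathcal K$.

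If a 0-environment $e$ accepts $K_{C_i}$, then the environment $e[w_i]$ accepts $S_{B_i}$ and hence $s_i$. Thus $w_i\odot s_i\in\overline{K_{C_i}}$, which proves the first assertion. Filling each remaining $y_i$ from $S_{B_i}$ gives a tree in $M$, because the sets $\overline{S_A}$ form a model. The second assertion follows from implication (1), with one variable per block. □

An *edge of type $(m,i,j)$*, where $i\ne j$, is a pair of points of $[N]^n$ that have $m$th coordinates $i$ and $j$ and agree elsewhere. Its *direction* is $m$, and we identify the types $(m,i,j)$ and $(m,j,i)$. A filling is *$(m,i,j)$-symmetric* if it is constant on every edge of that type.

If a filling $u$ by values is $(m,i,j)$-symmetric, then $\langle u\rangle\in L_*$, since every sublist whose members are indexed by the $m$th coordinate has two equal members. The next lemma shows that the two ends of an edge must be generated together, and labels the edge with the kernel used.

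**Lemma 8.** *Let $M\cap R=L_*$ with $R$ regular, and let a reduced grammar for $L_*$ have a $k$-primal model in $M$. There are an infinite set $U$ of values and a finite family $\mathcal K$ of sets of at most $k$ trees, with $U\subseteq\overline K$ for all $K\in\mathcal K$, such that the following hold for all $n\ge1$ and $N\ge2$.*

1. *$\langle u\rangle\in R$ for every filling $u:[N]^n\to U$.*
2. *The edges of $[N]^n$ can be colored by $\mathcal K$ so that $\langle u\rangle\in M$ whenever, for some type $(m,i,j)$, the filling $u$ is $(m,i,j)$-symmetric, maps each edge of that type into the closure of its color, and maps all other points into $U$.*

*Proof.* Take $\mathcal K$ from Lemma 7 and a deterministic bottom-up automaton for $R$. Choose an infinite set $U$ of large values that all reach the same state and belong to the same sets $\overline K$. Discard from $\mathcal K$ the sets whose closures miss $U$.

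For fixed $n$ and $N$, all fillings from $U$ give trees that reach the same state. A constant filling gives a tree in $L_*\subseteq R$. This proves the first assertion.

Now fix a type $(m,i,j)$. Take a filling from $U$ in which two distinct points have the same value exactly when they form an edge of this type. Its tree is in $L_*$, so Lemma 7 applies. Each block $C$ is a singleton or an edge of this type, and $U\subseteq\overline{K_C}$.

Suppose that an end $z$ of such an edge is a singleton block. Give $z$ an unused value from $U$. The new tree is in $M\cap R=L_*$. But descend in it towards $z$. In each list that we meet, different members have disjoint sets of values from $U$, except possibly members $i$ and $j$ at coordinate $m$. Those two differ because of the new value. So the tree is not in $L_*$, a contradiction.

Thus every edge $C$ of this type is a block, and we color it $K_C$. Doing this for each type proves the second assertion. □

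The coloring is beyond our control, since the grammar may use different kernels for different patterns of copying. We deal with this by the product Ramsey theorem (Graham et al., 1990, Section 5.1):

> Given $k_1,\dots,k_n$, $h$ and a finite set of colors, there is $N$ with the following property. For every coloring of the tuples $(Y_1,\dots,Y_n)$, where $Y_m$ is a $k_m$-subset of $[N]$, there are $h$-subsets $Z_1,\dots,Z_n$ of $[N]$ such that all tuples with $Y_m\subseteq Z_m$ have the same color.

**Theorem 9.** *Let $M$ be any tree language such that $M\cap R=L_*$ for some regular $R$. For no $k$ does a non-deleting IO-CFTG $H$ with $L_*\subseteq\mathcal L(H)$ have a $k$-primal model in $M$.*

*Proof.* Suppose otherwise, with $k\ge1$. By Lemmas 4 and 8 we obtain $U$, $\mathcal K$ and the edge colorings. Put
$$h=\binom{k+1}{2},\qquad n=h|\mathcal K|+2.$$
An edge of direction $m$ is a tuple with $k_m=2$ and all other $k_i=1$. Apply the product Ramsey theorem once for each direction. For large $N$ this gives a box $Z=Z_1\times\dots\times Z_n$, with all $|Z_m|=h+1$, in which the color of an edge depends only on its direction. Among the first $n-2$ directions there are $h$, say $m_1,\dots,m_h$, with the same color $K$.

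*Construction of a stub.* For each $\lambda\in[h]$, choose distinct $i_\lambda,j_\lambda\in Z_{m_\lambda}$. The edges of the $h$ types $(m_\lambda,i_\lambda,j_\lambda)$ form a graph on $[N]^n$. Call its connected components *cells*.

Choose points $z^1,\dots,z^h\in Z$ that differ pairwise in coordinate $n-1$, agree elsewhere, and have $i_\lambda$ in coordinate $m_\lambda$ for every $\lambda$. Their cells are $h$ distinct $h$-dimensional cubes inside $Z$, which we call *special*. All points of special cells have the same last coordinate.

Enumerate the two-element subsets of $[k+1]$ as $\{\alpha_\lambda,\alpha'_\lambda\}$ for $\lambda\in[h]$. In the cell of $z^\lambda$, put the variable $x_{\alpha_\lambda}$ where coordinate $m_\lambda$ is $i_\lambda$, and $x_{\alpha'_\lambda}$ where it is $j_\lambda$. Fill each non-special cell with one value from $U$, using different values for different cells. The tree of this filling is a $(k+1)$-stub $f$.

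*All instances of $f$ over $K$ lie in $M$.* Take $t_1,\dots,t_{k+1}\in K$. Since $|K|\le k$, we have $t_{\alpha_\lambda}=t_{\alpha'_\lambda}$ for some $\lambda$. The resulting filling is constant on the cell of $z^\lambda$ and on each non-special cell. On every other special cell, it depends only on a coordinate other than $m_\lambda$. So it is $(m_\lambda,i_\lambda,j_\lambda)$-symmetric.

Each point of a special cell lies on an edge of this type inside $Z$, and that edge has color $K$. All other points carry values from $U$. Lemma 8 therefore gives $f[K,\dots,K]\subseteq M$.

By (1), $f[\overline K,\dots,\overline K]\subseteq M$. Choose distinct, unused values $u_1,\dots,u_{k+1}\in U\subseteq\overline K$. Then
$$t=f[u_1,\dots,u_{k+1}]\in M\cap R=L_* .$$

*The tree $t$ is not in $L_*$.* Descend in $t$ towards $z^1$. Consider the list that we meet at coordinate $m$, and two of its members, with indices $i\ne j$.

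Suppose first that $m=m_\lambda$ and $\{i,j\}=\{i_\lambda,j_\lambda\}$. The point $z^\lambda$ agrees with $z^1$ before coordinate $m$. So $z^\lambda$ and its neighbor along the edge of this type occupy corresponding positions in the two members. They carry the different values $u_{\alpha_\lambda}$ and $u_{\alpha'_\lambda}$.

In every other case, no cell meets both members. Together the two members contain points with different last coordinates, so one of them meets a non-special cell. The value of that cell is absent from the other member.

Thus we meet no list with two equal members, and $t\notin L_*$. This is a contradiction. □

A conjecture of Yoshinaka's primal learner for a target $M$ has nonterminals $[\![S]\!]$ with $|S|\le k$, which are initial when $S\subseteq M$. A rule $[\![S_0]\!]\to s[[\![S_1]\!],\dots,[\![S_n]\!]]$ is *incorrect* if $s[S_1,\dots,S_n]\not\subseteq\overline{S_0}$. The purpose of fiduciality is to let the learner remove all such rules.

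**Corollary 10.** *Let $M$ be any extension of $L_*$, and let $p,q,r,k$ be arbitrary. No non-deleting IO-CFTG for $M$ has the $(k,p)$-KP, so none belongs to $\mathbb P(p,q,r,k)$. Moreover, every primal conjecture for $M$ without incorrect rules fails to generate some tree of $L_*$.*

*Proof.* Apply Theorem 9 with $R=\mathbb T_\Sigma$. The first claim follows by Lemma 3. For the second, the sets $X_{[\![S]\!]}=\overline S$ form a model by Lemma 1. □

Lemma 7 also shows that Proposition 5(2) is optimal for unambiguous grammars.

**Proposition 11.** *The language $\{c(v,c(v,o))\mid v\text{ is a value}\}$ has an unambiguous grammar, but no extension of it has a grammar with the $(1,p)$-KP for any $p$.*

*Proof.* For the grammar, take $I\to A(V)$, $A(x_1)\to c(x_1,c(x_1,o))$ and the rules for $V$ and $D$ from Figure 1.

Suppose that an extension $M$ has a grammar with the $(1,p)$-KP. By Lemmas 3 and 4, Lemma 7 is available. Choose distinct large values $v,v'$ that belong to the same sets $\overline K$. Put $f=c(x_1,c(x_2,o))$ and apply Lemma 7 to $f[v,v]$.

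If there are two blocks, then $f[v,v']\in M$. If there is one block, with set $K$, then $f[K,K]\subseteq M$ because $|K|\le1$. So again $f[v,v']\in M$, by (1). Both cases contradict the fact that $M$ is an extension. □

### 3.3 Dual property

On the dual side, new symbols can simulate the nonterminal membership queries of Angluin (1987).

**Proposition 12.** *For every IO-CFTG $G$, some extension of $\mathcal L(G)$ has a grammar with the $(2,1)$-EP. If $G$ is linear, the $(1,1)$-EP can be achieved.*

*Proof.* Add constants $d_i,d'_i$ and unary symbols $\sharp_A,\sharp'_A$. Let a new nonterminal $I'$ be the only initial symbol. Give it the rule $I'\to A$ for each old initial $A$, and for every old $A$ the rules
$$I'\to\sharp_A(A(d_1,\dots,d_m)),\qquad I'\to\sharp'_A(A(d'_1,\dots,d'_m)).$$
Put $E_{I'}=\{y\}$ and $E_A=\{\sharp_A(y(d_1,\dots,d_m)),\ \sharp'_A(y(d'_1,\dots,d'_m))\}$.

A stub $s$ accepted by both environments contains no new symbol, so it is determined by $s[d_1,\dots,d_m]$. Hence $E_A^\lhd=\mathcal L(G,A)$. If $G$ is linear, acceptance by the first environment forces each $d_i$ to occur exactly once in $s[d_1,\dots,d_m]$. Then $s$ contains no $d_i$, and that environment suffices. □

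**Proposition 13.** *Let $L$ be the language of the following unambiguous grammar in $\mathbb G(2,2,1)$:*
$$I\to A(o),\qquad A(x_1)\to a(A(b(x_1)))\mid B(x_1),\qquad B(x_1)\to c(B(x_1),B(x_1))\mid x_1 .$$
*No extension of $L$ has a grammar with the $(1,p)$-EP for any $p$.*

*Proof.* The language consists of the balanced trees $a^n(f[b^n(o)])$, where $f$ is a 1-stub over $\{c\}$. Suppose that the claim fails for an extension $M$. By Lemmas 3 and 4, some reduced grammar for $L$ has a 1-dual model in $M$. Let $r$ bound its ranks, and take $\delta$ and $\beta$ as in Section 3.2.

Derive $t=a^n(f[b^n(o)])$, where $f$ has $r+2$ leaves. Let $\nu_0,\dots,\nu_m$ be the path from the root of the derivation to the origin of the topmost $c$. Let $s_j$ be the yield of $\nu_j$. Cutting at $\nu_j$ gives an environment $e_j=a^{h_j}(y(\dots))$, and
$$h_0=0,\qquad 0\le h_{j+1}-h_j\le\beta,\qquad n-h_m\le\beta .$$

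Suppose that $\delta<h_j<n-\delta$. By Lemma 6, every leaf of $s_j$ corresponds to a node of $t$ below the topmost $c$, with level strictly between $0$ and $n$. So $s_j$ has one leaf in each of the $r+2$ chains $b^n(o)$, and all these leaves are variables. In particular, some variable is repeated. Every argument of $e_j$ has the form $b^\ell(o)$ with $|\ell-h_j|\le\delta$.

For large $n$, two such indices $j<j'$ have the same nonterminal $C$ and satisfy $h_{j'}-h_j>2\delta$. Since $|E_C|\le1$, there is a tuple $\vec w$ of trees such that membership of a stub $s$ in $X_C$ depends only on $s[\vec w]$.

Let $x_i$ be repeated in $s_{j'}$. Replacing one of its occurrences by $w_i$ gives a stub in $X_C$. Recomputing the yield at $\nu_j$ gives another stub in $X_C$, which contains this occurrence of $w_i$ once. Replace that occurrence by $x_i$. The result $s$ is over $\Sigma$ and still lies in $X_C$.

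Hence $e_j\odot s\in M\cap\mathbb T_\Sigma=L$. But this tree is $t$ with one copy of the $i$th argument of $e_{j'}$ replaced by the strictly shorter $i$th argument of $e_j$. It is not balanced, a contradiction. □

### 3.4 Dual learner

Proposition 12 says nothing about fiduciality. For $L_*$ we can secure that as well, by adding an equality test to the language. The proof also uses the device of Yoshinaka's Lemma 1, which instantiates all but one occurrence of a variable.

**Theorem 14.** *Some extension of $L_*$ has a grammar in $\mathbb D(2,2,1,1)$, and is therefore identified by Yoshinaka's dual learner.*

*Proof.* Let $\Delta=\Sigma\cup\{g,*,\diamond\}$, where $g$ is binary and $*,\diamond$ are constants. Let $W$ be the set of trees over $\Delta$ that contain $*$. Let $J$ be the set of trees over $\Delta$ that contain $\diamond$ or a subtree $g(u,u)$ with $u\notin W$.

*The grammar.* Add to Figure 1 the rules
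$$P(x_1)\to c(*,Q(x_1))\mid c(x_1,Q(*)),\qquad F(x_1)\to g(x_1,x_1)\mid g(x_1,\diamond)\mid g(\diamond,x_1).$$
Add rank-0 nonterminals for the sets $\mathbb T_\Delta$, $W$, $\mathbb T_\Delta\setminus W$ and $J$, named after these sets. They need only regular rules, except that one rule for $J$ applies $F$ to the nonterminal $\mathbb T_\Delta\setminus W$. Add $I\to W$.

For each nonterminal $A\ne F$, let $e_A$ be $\sharp_A(y)$ or $\sharp_A(y(*))$, according to its rank. Let $e_F=\sharp_F(y(\diamond))$. The new initial symbol $I'$ has the rules $I'\to I$, $I'\to J$, $I'\to e_A[A]$ for all these $A$ including $F$, and $I'\to\sharp_A(J)$ for $A\ne F$. This grammar $G$ is in $\mathbb G(2,2,1)$ and generates an extension of $L_*$.

For $A\ne F,I'$, let $M_A$ be $\mathcal L(G,A)$ with $*$ substituted for $x_1$. There are two possibilities:

- $M_A$ is one of $\mathbb T_\Delta$, $W$, $L_*\cup W$, $\mathbb T_\Delta\setminus W$ and $J$; or
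- the trees of $M_A$ contain no $g$ and at most two occurrences of $*$.

Call an environment *proper* if it is $e_0$ or $\sharp_A(e_0)$, where $e_0$ is over $\Delta$ and $A\neq F$. It accepts a stub $s$ over $\Delta$ exactly when $e_0\odot s\in M_A\cup J$, taking $A=I$ in the first case. An improper environment accepts only stubs with at most three nodes.

*The EP.* We have $\{y\}^\lhd=\mathcal L(G,I')$ and $\{e_F\}^\lhd=\mathcal L(G,F)$. Every other $e_A$ accepts exactly $\mathcal L(G,A)$ together with the stubs over $\Delta$ that have a variable-free subtree in $J$. For $A=P$ this uses the two added rules. Since $\mathcal L(G,A)$ is infinite, an environment that accepts it is proper, and so accepts those additional stubs too. This proves the $(1,1)$-EP.

*Fiduciality.* There is nothing to prove in rank 0. Let $|E|\le1$, and let $e'$ reject a stub $s\in E^\lhd$ with at least three occurrences of $x_1$. We find a 1-copying stub in $E^\lhd$ that $e'$ rejects.

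Let $t'$ be the argument of $e'$. Obtain $s'$ from $s$ by replacing all but one occurrence of $x_1$ by $t'$. Then $e'$ rejects $s'$. So we may assume that $E=\{e\}$, where $e$ has an argument $t\ne t'$.

If $s$ contains some $\sharp_A$, that symbol is its root, and we move it from the stub into both environments. Thus we may assume that $s$ is over $\Delta$. Since $e$ accepts $s$, it is proper. If $e'$ is improper, replacing all but one $x_1$ in $s$ by $t$ gives the required stub. So let both be proper, with parts $e_0,A$ and $e'_0,A'$ respectively.

If $t\in J$, then $e$ accepts $s'$.

If $t\in W$, then $e_0\odot s$ contains $*$ at least three times, so $W\subseteq M_A$ or $e_0\odot s\in J$. In the first case, $e$ accepts $s'$. In the second, the subtree witnessing membership in $J$ has no $*$, so it contains no whole copy of $t$. It therefore persists in $e_0\odot s'$, and again $e$ accepts $s'$.

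Finally, let $t\notin J\cup W$. Put
$$s''=a^{n}(c(g(x_1,t),u)),\qquad n>|e'|,$$
where $u=*$ if $s$ contains $*$, and $u=o$ otherwise. The subtree $g(t,t)$ makes $e$ accept $s''$.

Compare $w=e'_0\odot s$ with $w''=e'_0\odot s''$. We know that $w\notin M_{A'}\cup J$, and that $w''\in W$ if and only if $w\in W$. We claim that $w''\notin J$. It contains no $\diamond$, and $s''[t']\notin J$ because $t\ne t'$ and $t,t'\notin J$. Any other $g$-node of $w''$ comes from $e'_0$. If its children are equal and free of $*$, they were already equal in $e'_0$, since $s''[t']$ is larger than $e'$. They would then be equal and free of $*$ in $w$ too, contrary to $w\notin J$.

As $w''$ contains $g$, the two possibilities listed for $M_{A'}$ now give $w''\notin M_{A'}$. So $e'$ rejects $s''$. □

## 4 Discussion

A better way of extracting environments might remove the fiduciality assumption from the primal learner, or make its parameters cheaper. By Corollary 10, no such improvement reaches any extension of $L_*$ while the final conjecture is a non-deleting IO-CFTG with finite kernels and correct rules. The dual learner reaches one without modification. This gives a precise sense to the possibility, raised by Yoshinaka (2012), that the dual approach is better suited to copying.

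The lower bound is specific to this formalism. We claim nothing about grammars with deleting rules, or about almost linear abstract categorial grammars. In the latter, a nonterminal can generate a pair of trees and so mark two copies differently, which may be a further reason to study them.

Two questions remain open. Does every IO context-free tree language have an extension in some $\mathbb D(p,q,r,k)$? And does any language need a finite kernel size greater than two after extension? Our examples give the values $1$, $2$ and $\infty$.
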